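# When Is the Worst Arm Worth Teaching? General Learners and Many Arms in Ad Hoc Teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the cooperative bandit of Stone and Kraus, an informed teacher takes turns with a greedy learner. Their main theorem says that if the learner has two arms, the teacher should never pull the worse one. We extend this theorem to every learner, possibly randomized, whose choice depends only on the payoffs seen from each arm. The class includes ε-greedy, UCB and Thompson sampling. The result holds on every sample path, covers all horizons and nonincreasing discount sequences at once, and assigns a sharp price to each pull of the worse arm. We then show that the published extension to three or more learner arms is false. It fails, with a loss linear in the horizon, for all Gaussian arms and for all Bernoulli arms with positive means. Finally, we determine exactly which arms can be ruled out from the rankings of the true means and the sample averages.

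**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems

**General Terms:** Theory

**Keywords:** Ad hoc teamwork, bandits, teaching, coupling

## 1. INTRODUCTION

A fishing cooperative owns two uncrewed boats that sail on alternate days. The old boat knows two fishing grounds and chooses between them by consulting a shared log of catches. Its software cannot be changed. The new boat knows the true yield of each ground, and it can also reach a richer one offshore. Sometimes it should give up an offshore trip and visit the better inshore ground, to correct a misleading log. Should it ever visit the poorer one? Does the answer depend on how the old boat reads the log? And what if the old boat knows three grounds?

Stone and Kraus [10] introduced a bandit model for such questions, with a *teacher* (the new boat) and a *learner* (the old one). For a greedy learner with two arms, they proved that pulling the worse arm is never optimal for the teacher [10, Theorem 3.1]. The journal treatment is [9], and Barrett and Stone [4] extended the analysis to discounted infinite horizons. Section 6 of [10] also states, without proof, that the worst arm can be discarded for any number of arms. The many-arm dynamic program given there relies on this statement.

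In this paper we show that the theorem does not depend on greediness, but does depend on the number of arms.

- With two learner arms, it holds for every learner that acts on the arms' payoff records. Any teacher policy can be converted into one that avoids the worse arm. On every sample path, each pull so removed is repaid by an extra pull of the teacher's best arm (Theorem 3.1).
- With three or more learner arms, the worst arm can be the only optimal action. For Bernoulli arms this occurs in some state if and only if the worst arm has positive mean (Theorem 4.2). For Gaussian arms it occurs for all means and variances, and also with UCB and Thompson sampling learners (Theorem 5.1).
- With three or more learner arms and a greedy learner, the two rankings rule out only the arm that the learner is about to pull (Theorem 6.1).

Section 2 sets up the model, and Section 3 treats learners with two arms. Sections 4–6 treat learners with more arms. Section 7 discusses earlier work, and Section 8 closes with open questions.

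## 2. FORMALISM

The learner can pull Arm$_1,\dots,$Arm$_z$, where $z\ge2$. The teacher can pull these arms and also Arm$_*$. Payoffs are independent, and those of Arm$_i$ have a fixed distribution with finite mean $\mu_i$, where
$$\mu_*>\mu_1>\dots>\mu_z .$$
A *round* consists of a teacher's *turn* followed by a learner's turn. All pulls and payoffs are public. Our notation is as follows.

- The *record* $h_i$ lists, in order, the payoffs seen from Arm$_i$, whoever pulled it. The *state* is $h=(h_1,\dots,h_z)$.
- $n_i$, $m_i$ and $\bar x_i$ are the length, sum and average of $h_i$.
- $r$ is the number of rounds to be played.
- $N_i(\tau)$ counts both agents' pulls of Arm$_i$ in the next $\tau$ turns.
- $c_i=\mu_*-\mu_i$ is the *cost* of Arm$_i$.

A learner is *record-based* if on each turn it draws an arm, with fresh randomness, from a distribution $\lambda(h)$. Here $\lambda$ is any measurable rule known to the teacher. Examples are ε-greedy and softmax selection, with ordinary or recency-weighted averages, Thompson sampling [11], and UCB [1] with total count $n=\sum_{i\le z} n_i$.

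The *greedy* learner is also record-based. It picks uniformly among the untried arms if there are any. Otherwise it picks the largest $\bar x_i$, breaking ties in a fixed order.

A teacher *policy* $\pi$ chooses an arm as a measurable function of the history and a private random seed. The team's expected payoff over $r$ rounds is $2r\mu_*-R(\pi)$, where
$$R(\pi)=\mathbb E\sum_{i=1}^z c_iN_i(2r)$$
is the *regret*. The sum inside the expectation always lies between $rc_1$ and $2rc_z$. An action is *optimal* if requiring it as the first move does not raise the infimum of the regret.

We draw all payoffs in advance. Thus each arm has a *tape*, and its $k$th future pull pays the $k$th entry.

## 3. TWO ARMS AND AN ARBITRARY LEARNER

In this section $z=2$, the learner is any record-based learner, and the initial state is arbitrary. We let play continue forever, extending a finite-horizon policy by pulls of Arm$_*$.

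### 3.1 The teacher can always do without Arm$_2$

Let $D(\tau)$ be the number of times that a teacher following $\pi$ itself pulls Arm$_2$ in the first $\tau$ turns. Primed counts refer to play under $\pi'$.

**THEOREM 3.1.** *For every policy $\pi$ there is a policy $\pi'$ that never pulls Arm$_2$ and has the following property. For every fixed choice of the three tapes, the two plays can be coupled so that, for all $\tau$ simultaneously,*
$$N_2'(\tau)\le N_2(\tau)\qquad\text{and}\qquad N_*'(\tau)\ge N_*(\tau)+D(\tau).$$
*The policy $\pi'$ is built from $\pi$, $\lambda$ and the initial state alone.*

The idea is to draw each play as a path in the plane. The new teacher pulls Arm$_1$ only where the two paths touch and the old teacher pulls Arm$_1$. The paths then cannot cross. The main point to check is that the new teacher can recognize these places from what it has seen.

**Proof.** Fix the tapes. Call a pull of Arm$_1$ or Arm$_2$ a *step*. After $k$ steps, a play is at a *site* $v\in\mathbb N^2$ that gives the numbers of pulls of the two arms. The *level* of the site, $v_1+v_2$, is $k$. The site determines the state $h(v)$.

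No site is left twice. We may therefore drive the learner by independent uniform variables on $[0,1]$, one for each site. When moving from $v$, the learner pulls Arm$_1$ if and only if the variable at $v$ is below the probability that $\lambda(h(v))$ gives to Arm$_1$.

*The policy $\pi'$.* Let $(U'_v)$ drive the real learner. The teacher holds a seed $\omega$ for $\pi$ and a private, independent family $(U''_v)$ of uniform variables. On its turn at a site $u$, it replays $\pi$ from the beginning as follows.

- The $k$th replayed pull of an arm receives the $k$th real payoff of that arm. If this payoff has not been seen yet, the replay is abandoned.
- When the replayed learner must move from a site $v$, it copies the real learner if the real learner has moved from $v$. Otherwise it uses $U''_v$.
- The replay stops on reaching $u$.

If the replay reaches $u$ with the teacher to move, and $\pi$ then selects Arm$_1$, the real teacher pulls Arm$_1$. In every other case it pulls Arm$_*$. This rule uses only observed data and private randomness, so it is a policy.

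*The coupling.* Let $T$ be the play of $\pi'$, and let $u'_k$ be its site after $k$ steps. Put $U_v=U'_v$ if $T$ visits $v$, and $U_v=U''_v$ otherwise.

The site $u'_k$ is determined by $\omega$ and the variables at levels below $k$. Conditional on those, the $U_v$ at level $k$ are therefore independent and uniform. Hence the whole family $(U_v)$ is independent and uniform, and is independent of $\omega$. Let $S$ be the play of $\pi$ with seed $\omega$ and with the learner driven by $(U_v)$. It has the correct law. Write $u_k$ for its site after $k$ steps.

*Claim.* Step $k$ of $T$ is made by the teacher if and only if $u'_{k-1}=u_{k-1}$ and step $k$ of $S$ is a teacher's pull of Arm$_1$.

Assume the claim for steps $1,\dots,k$, where $k\ge0$. If step $k$ of $T$ is the teacher's, then so is step $k$ of $S$. Step $k+1$ is then the learner's in both plays, as required.

Otherwise the teacher in $T$ runs a replay at $u'_k$. This replay agrees with $S$ for as long as it lasts. To see this, suppose that the learner in $S$ moves from $u_j$, where $j<k$. If $u_j=u'_j$, the induction hypothesis shows that the real learner also moved from this site, using $U'_{u_j}=U_{u_j}$. If $u_j\ne u'_j$, then $T$ never visits $u_j$, and the replay uses $U''_{u_j}=U_{u_j}$. In particular, the replay can reach $u'_k$ only if $u_k=u'_k$.

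Conversely, suppose that $u_k=u'_k$. The first $k$ steps of $S$ then use exactly the payoffs of Arm$_1$ and Arm$_2$ seen in $T$. In any play, Arm$_*$ is pulled just before step $j$ exactly when step $j$ is the learner's and either $j=1$ or step $j-1$ is also the learner's. By the induction hypothesis, every learner's step among the first $k$ of $S$ is a learner's step of $T$. So $T$ has also seen every payoff of Arm$_*$ that the replay needs, and the replay reaches $u'_k$. The definition of $\pi'$ now gives the claim for step $k+1$.

*The paths do not cross.* Let $y_k$ and $y'_k$ be the second coordinates of $u_k$ and $u'_k$. We show by induction that $y'_k\le y_k$. If $y'_k<y_k$, one step cannot reverse the inequality. If $y'_k=y_k$, the sites coincide, and it suffices to show that $T$ pulls Arm$_1$ whenever $S$ does. For a teacher's step of $S$, this is the claim. For a learner's step of $S$, the claim shows that the learner also moves in $T$, and both learners use the same variable.

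*Counting.* First let $\tau=2\rho$. In these $\rho$ rounds, $S$ makes $K=\tau-N_*(\tau)$ steps. By the claim, at least $\rho+D(\tau)$ of the first $K$ steps of $T$ are the learner's. So $T$ completes round $\rho$ within $K-D(\tau)$ steps, which gives
$$N'_*(\tau)\ge N_*(\tau)+D(\tau).$$
This inequality also holds for odd $\tau$, since none of its terms changes on the following turn, which is the learner's. Finally, for any $\tau$, put $K=\tau-N_*(\tau)$ and $K'=\tau-N'_*(\tau)\le K$. Then
$$N'_2(\tau)=y'_{K'}\le y'_K\le y_K=N_2(\tau).\qquad\square$$

### 3.2 Every pull of Arm$_2$ has a price

Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be summable. Let $V(\pi)$ be the expected total payoff when turn $\tau$ has weight $\gamma_\tau$. Finite horizons and geometric discounting are special cases.

**COROLLARY 3.2.** *For all such weights, and all payoff distributions with $\mu_*>\mu_1>\mu_2$,*
$$V(\pi')\ge V(\pi)+(\mu_*-\mu_1)\sum_\tau\gamma_\tau\Pr[\text{under $\pi$, the teacher pulls Arm}_2\text{ on turn }\tau].$$
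*In particular, Arm$_2$ is never optimal with a record-based learner.*

**Proof.** The expected payoff of the first $\tau$ turns is
$$\tau\mu_1+(\mu_*-\mu_1)\mathbb EN_*(\tau)-(\mu_1-\mu_2)\mathbb EN_2(\tau).$$
By Theorem 3.1, passing to $\pi'$ raises it by at least $(\mu_*-\mu_1)\mathbb ED(\tau)$. Multiply by $\gamma_\tau-\gamma_{\tau+1}\ge0$ and sum over $\tau$. □

The construction of $\pi'$ does not use the distributions. The conclusion therefore also holds for a teacher who knows only the order of the means and has an arbitrary prior on everything else.

The price $\mu_*-\mu_1$ is sharp at every horizon. Take a greedy learner and constant payoffs $\mu_1=1$, $\mu_2=0$, with $n_1=n_2=1$, $\bar x_1=1$ and $\bar x_2=3/2$. One of the agents must pull Arm$_2$ in the first round, and after that pull Arm$_1$ leads forever. The optimal regret is $c_2+(r-1)c_1$, while the best policy beginning with Arm$_2$ has regret $c_2+rc_1$. (To make this record possible, let Arm$_2$ pay $3/2$ with a probability tending to zero.)

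Some assumption on the learner is needed. In the same example, suppose that the learner commits forever to the arm that leads on its first turn. Beginning with Arm$_2$ achieves regret $c_2+rc_1$. Any other beginning gives at least $rc_2$, which is larger for large $r$.

## 4. MANY ARMS WITH DISCRETE DISTRIBUTIONS

In this section the learner is greedy. A third learner arm gives the worst arm a new use. It can hold the learner's attention, keeping the learner off a mediocre arm while the teacher repairs the record of Arm$_1$.

### 4.1 The worst arm can be the only optimal action

Let $1<t<z$ and $r\ge3$, and suppose that every arm has been tried. For given tapes, let $x_i(k)$ be the average of Arm$_i$ after $k$ more pulls, where $0\le k\le 2r$.

**LEMMA 4.1.** *Suppose that the following holds with probability at least $1-\delta$. The sequences $x_1,x_t,x_z$ are increasing, all other averages stay below $x_t(0)$, and*
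$$\max\{x_1(k+1),x_z(k)\}<x_t(k)\quad(0\le k<r),\qquad x_t(0)<x_z(1),\qquad x_z(3)<x_1(2).\tag{1}$$
*Then every policy that does not begin with Arm$_z$ exceeds the optimal regret by at least*
$$(1-\delta)rc_t-(3c_z+rc_1)-2\delta rc_z.\tag{2}$$

**Proof.** Work on the stated event. Suppose that the teacher does not begin with Arm$_z$, and that the learner has pulled Arm$_t$ in its first $k$ turns. At its next turn, Arm$_t$ has had at least $k$ pulls, Arm$_1$ at most $k+1$, and Arm$_z$ at most $k$. By (1), it pulls Arm$_t$ again. The total cost is thus at least $rc_t$.

Now let the teacher pull arms $z,1,1,*,*,\dots$. Since $x_z(2)>x_z(1)>x_t(0)>x_1(1)$, the learner pulls Arm$_z$ in rounds 1 and 2. Since $x_1(2)>x_z(3)$, it pulls Arm$_1$ from round 3 on. The total cost is $3c_z+rc_1$.

Off the event, every total cost lies in $[0,2rc_z]$. Taking expectations gives (2). □

Here is a counterexample with three Bernoulli learner arms and $r=4$. Write $p_i=\mu_i$, and take $p_*=1$ and

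| $i$ | $p_i$ | $m_i$ | $n_i$ |
|---|---|---|---|
| 1 | 0.9999 | 0 | 3 |
| 2 | 0.9991 | 1 | 3 |
| 3 | 0.9990 | 8 | 25 |

Except with probability at most $\delta=0.016$, the first eight entries of all three tapes are 1. In that case
$$x_1(k)=1-\frac3{k+3},\qquad x_2(k)=1-\frac2{k+3},\qquad x_3(k)=1-\frac{17}{k+25}.\tag{3}$$
These sequences satisfy (1) with $t=2$ for every $r$, because
$$\frac3{k+4}>\frac2{k+3},\qquad\frac{17}{k+25}>\frac2{k+3},\qquad\frac13<\frac9{26},\qquad\frac{11}{28}<\frac25 .$$
In units of $10^{-4}$, the costs are $1,9,10$, and (2) equals $35.424-34-1.28>0$. Hence Arm$_3$ is the only optimal action.

### 4.2 Exactly when a Bernoulli Arm$_z$ can be discarded

The extreme probabilities above only make the arithmetic easy. The failure occurs for all positive success probabilities.

**THEOREM 4.2.** *Let the arms be Bernoulli, with $1\ge p_*>p_1>\dots>p_z\ge0$.*

*(a) If $z=2$ or $p_z=0$, then Arm$_z$ is never optimal.*

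*(b) Otherwise there is a constant $C$, depending only on the $p_i$, with the following property. For every $r$ there is a state in which every policy that does not begin with Arm$_z$ exceeds the optimal regret by at least*
$$\tfrac12\,p_{z-1}p_z(p_1-p_{z-1})\,r-C .$$

**Proof of (a).** The case $z=2$ follows from Corollary 3.2. Let $p_z=0$, so that pulls of Arm$_z$ reveal nothing and never raise its average. Given a policy $\pi$ beginning with Arm$_z$, the teacher conducts an imagined play of $\pi$ alongside the real play. After each imagined turn, the records of Arm$_1,\dots,$Arm$_{z-1}$ will agree in the two plays. The real number $k'$ of pulls of Arm$_z$ will be at most the imagined number $k$.

Each imagined teacher's move is made in reality, except that Arm$_z$ is replaced by Arm$_*$ and given the imagined payoff 0. For an imagined learner's turn there are three cases.

- If $k'=k$, the real learner's move serves for both plays.
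- If $k'<k$ and the imagined learner would choose Arm$_z$, the real learner also chooses it, since in reality this arm is untried or has at least as large an average.
- Otherwise the imagined learner is certain to avoid Arm$_z$. Let the real play run, with the teacher pulling Arm$_*$, until the learner chooses another arm. This happens at the latest when $k'$ has reached $k$. The arm chosen has the law of the imagined learner's choice, and it serves for both plays.

Each imagined round takes at least one real round. Comparing the first $r$ rounds of the two plays, no learner arm is therefore pulled more often in reality. The total number of pulls of learner arms is strictly smaller in reality, because both learners make $r$ pulls and the real teacher omits at least one. So the regret falls by at least $c_1$.

**Proof of (b).** Put $t=z-1$ and $\Delta=p_1-p_t$. Choose an integer $L$ with $(1-p_t)^{L-1}\le p_tp_z/2$. Let $B=2r+L$ and $M=2rB$. Take $n_i=\Lambda w_i$ for a large integer $\Lambda$, where
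$$(m_1,w_1)=(B-L,2B),\qquad(m_t,w_t)=(1,2),\qquad(m_z,w_z)=(M,2M+1),$$
and $(m_i,w_i)=(0,5r)$ for the other arms.

After $k\le2r$ further pulls with $s$ successes, $\Lambda$ times the average of Arm$_i$ tends, as $\Lambda\to\infty$, to the *score* $(m_i+s)/w_i$. Fix $\Lambda$ so large that the averages respect every strict inequality between these finitely many scores. The scores behave as follows.

- Arm$_t$ scores $1/2$ until its first success, and at least 1 afterwards.
- Arm$_z$ scores below $1/2$ until its first success, and strictly between $1/2$ and $1/2+1/(2B)$ afterwards.
- Arm$_1$ always scores below 1. It scores below $1/2$ when $s<L$, and at least $1/2+1/(2B)$ when $s>L$.
- The other arms always score below $1/2$.

Let $G_t$ and $G_z$ be the positions of the first successes on the tapes of Arm$_t$ and Arm$_z$.

Consider a policy that does not begin with Arm$_z$, and suppose that $G_t\le G_z$ and $G_t<L$. By induction, the learner pulls Arm$_t$ in each round $k\le G_t$. Indeed, at that point Arm$_z$ has had at most $k-1<G_z$ pulls, and Arm$_1$ at most $k<L$. By the end of round $G_t$, Arm$_t$ has had a success, so it leads for the rest of the game. The regret is therefore at least
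$$rc_1+r\Delta\bigl(\Pr[G_t\le G_z]-p_tp_z/2\bigr).$$

Now let the teacher pull Arm$_z$ until its first success, then Arm$_1$ until its $(L+1)$st success, and then Arm$_*$. The expected number of rounds in the first two phases is at most $H=1/p_z+(L+1)/p_1$.

If $G_z\le G_t$, the learner makes at most $G_z-1$ pulls of Arm$_t$, all failures, and never returns to it. It pulls Arm$_1$ throughout the last phase. If $G_t<G_z$, it pulls Arm$_t$ in every round. The regret is therefore at most
$$rc_1+r\Delta\Pr[G_t<G_z]+2Hc_z .$$
Since $\Pr[G_t=G_z]\ge p_tp_z$, subtracting proves (b) with $C=2Hc_z$. □

Consequently, the many-arm dynamic program of [10, Section 6] must include Arm$_z$ among the teacher's actions in order to be exact.

### 4.3 The worst arm is needed even from an empty start

One might hope that an optimal teacher who is present from the beginning never reaches such states. This is also false.

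**PROPOSITION 4.3.** *For $z=3$ and $r=7$, there are finitely supported distributions such that, starting from empty records, every optimal policy pulls Arm$_3$ with positive probability.*

**Proof.** Take $(\mu_*,\mu_1,\mu_2,\mu_3)=(10,9,1,0)$. The three learner arms pay their *usual* values $6,100,0$ with probability $1-2\eta$, and their *low* values $-9,-1,-3/2$ with probability $\eta$. With the remaining probability, each pays the value that gives it the required mean. We take $\eta$ sufficiently small.

Suppose that $q\ge4$ rounds remain, that $e$ arms including Arm$_2$ are untried, and that only low values have been seen. If all future payoffs are usual, each learner's pull is either the first pull of an arm or a repeated pull of Arm$_2$. Every play then contains the $e$ first pulls and at least $q-e$ repeated pulls of Arm$_2$. Always pulling Arm$_*$ incurs exactly these costs, whereas any other first action forces at least one additional costly pull. So for small $\eta$, Arm$_*$ is the only optimal action in such a state.

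Under any optimal policy, then, the following happens with probability $\eta^3/6$. In the first three rounds the teacher pulls Arm$_*$, and the learner tries arms $1,3,2$ and receives their low values. Usual payoffs from then on give
$$x_1(k)=6-\frac{15}{k+1},\qquad x_2(k)=100-\frac{101}{k+1},\qquad x_3(k)=-\frac{3}{2(k+1)},$$
which satisfy (1). With four rounds left, (2) tends to $36-34>0$ as $\eta\to0$. So the teacher must now pull Arm$_3$. □

## 5. MANY ARMS WITH NORMAL DISTRIBUTIONS

With Gaussian payoffs, every sample average is possible. This permits a larger loss, and the argument also covers learners that explore. For a constant $b>0$, the UCB learner maximizes $\bar x_i+b\sqrt{(\ln n)/n_i}$. The Gaussian Thompson sampling learner maximizes $\bar x_i+bZ_i/\sqrt{n_i}$, with fresh standard normal $Z_i$ on each turn.

**THEOREM 5.1.** *Let $z\ge3$, and let the arms be Gaussian with any means $\mu_*>\mu_1>\dots>\mu_z$ and any positive variances. Let the learner be greedy, UCB or Gaussian Thompson sampling. For every $r\ge3$ and $\varepsilon>0$, there is a state with all $n_i\le25$ in which every policy that does not begin with Arm$_z$ exceeds the optimal regret by at least*
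$$r(\mu_1-\mu_{z-1})-3(\mu_*-\mu_z)-\varepsilon .$$

**Proof.** Put $t=z-1$, and take
$$(n_1,n_t,n_z)=(3,3,25),\qquad(m_1,m_t,m_z)=(-3M,-2M,-17M).$$
For the other arms take $n_i=1$ and $m_i=-(2r+1)M$.

As $M\to\infty$, the quantities $1+x_i(k)/M$ for $i=1,t,z$ converge almost surely to the three sequences in (3). For the other arms the limits are at most 0, and hence below $1/3$. The exploration terms, divided by $M$, tend to zero almost surely, uniformly over the $r$ rounds and over the teacher's choices.

The proof of Lemma 4.1 uses only finitely many strict comparisons, all of which hold for these limits. With probability $1-\delta$, where $\delta\to0$, the learner therefore makes the choices described in that proof. The bound (2) follows, and it tends to $r(c_t-c_1)-3c_z$. □

A teacher who always pulls Arm$_*$ is within $r(\mu_1-\mu_z)$ of optimal in every state. So when $\mu_{z-1}$ is close to $\mu_z$ and $r$ is large, discarding the worst arm can cost almost as much as giving up teaching ever can.

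## 6. WHICH ARMS CAN BE RULED OUT

We return to the greedy learner, and consider states in which all arms have been tried and the sample averages are distinct. Call the arm with the largest average the *leader*. We ask which arms can be excluded knowing only the means and the ranking of the averages. Part (a) below was observed by Stone and Kraus. Part (b) shows that no other arm can be excluded.

**THEOREM 6.1.** *Fix $z\ge3$, any means $\mu_*>\mu_1>\dots>\mu_z$, and any ranking of the sample averages, with leader Arm$_\ell$.*

*(a) Arm$_\ell$ is never optimal.*

*(b) For every $j\in\{1,\dots,z\}\setminus\{\ell\}$, there are finitely supported distributions with these means, a state with this ranking, and a horizon, for which Arm$_j$ is the only optimal action.*

**Proof of (a).** Let $\pi$ begin with Arm$_\ell$. Instead, pull Arm$_*$ in the first two rounds, let the learner's first pull stand in for the first pull of $\pi$, and then follow $\pi$ one round late. The resulting pulls of learner arms form a proper initial segment of those under $\pi$. So the regret falls by at least $c_1$.

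**Proof of (b).** *Reduction to random walks.* Adding a constant to all payoffs and averages, assume $\mu_z>0$. We describe Arm$_i$ by a score
$$Y_i(k)=a_i+\xi_{i,1}+\dots+\xi_{i,k},$$
whose increments are i.i.d., finitely supported, and of mean $s_i>0$.

To realize these scores, give Arm$_i$ the payoffs $(\mu_i/s_i)\xi_{i,k}$, and set $n_i=\lceil\Lambda\mu_i/s_i\rceil$ and $\bar x_i=a_i/\Lambda$. Then $\Lambda x_i(k)\to Y_i(k)$ as $\Lambda\to\infty$. For fixed $r$ and large $\Lambda$, the learner thus always pulls an arm of maximal score. At the end, we can make the initial record possible by giving Arm$_i$ the extra values $\bar x_i$ and $2\mu_i-\bar x_i$ with equal, tiny probabilities. This preserves the means and any strict gap in regret.

Let Arm$_t$ be the highest-ranked arm with $t\notin\{1,j\}$. Put $a_t=0$. Give this arm a constant increment so large that $Y_t(1)$ exceeds every score that another arm can reach in $2r$ pulls. Once either agent pulls Arm$_t$, the learner pulls it forever, and we say that the team is *trapped*. Give the arms outside $\{1,j,t\}$ negative initial scores that fit the ranking, and constant increments so small that they stay negative. The learner never pulls them.

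Let $\pi$ pull Arm$_j$ in rounds 1–3, then Arm$_1$ through round $q=\lfloor\sqrt r\rfloor$, and then Arm$_*$. We will choose the walks $Y_1,Y_j$ and constants $\alpha>\beta$, all independent of $r$, such that:

1. every policy not beginning with Arm$_j$ is trapped within four rounds with probability at least $\alpha$;
2. $\pi$ is trapped with probability at most $\beta$;
3. $s_1>s_j$ if $j\ne1$.

These conditions suffice. By the first, every policy not beginning with Arm$_j$ has regret at least
$$rc_1+\alpha(r-4)(\mu_1-\mu_t).$$
Under $\pi$, at the learner's turn in round $q$, Arm$_1$ has had at least $q-3$ pulls. If $j\ne1$, Arm$_j$ has had at most $q+2$. By the strong law of large numbers, with probability $1-o(1)$ all the $Y_1(k)$ with $k\ge q-3$ are positive and, if $j\neq1$, exceed $\max_{k\le q+2}Y_j(k)$. In that event, unless it is already trapped, the learner pulls Arm$_1$ from round $q$ on. Hence
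$$R(\pi)\le rc_1+\beta r(\mu_1-\mu_t)+o(r),$$
which is smaller for large $r$. It remains to choose the walks.

*Case 1: $j=1$.* Here $\ell=t$. Take $Y_1(k)=2k-1$. Then $\alpha=1$ and $\beta=0$.

*Case 2: $j\ne1$ and $\ell\ne1$.* Again $\ell=t$. Take $Y_1(k)=2k-3$, and choose $a_j\in\{-2,-4\}$ to fit the ranking. Let the increments of Arm$_j$ be 5 with probability $1/5$, and 0 otherwise. Any first action other than Arm$_j$ leads to a trap in round 1, so $\alpha=1$. With probability $1/5$, the first pull of Arm$_j$ makes its score positive forever, so $\beta=4/5$.

*Case 3: $\ell=1$.* Take $a_1=3$, with increments $-2$ and $10$ equally likely. If Arm$_j$ ranks below Arm$_t$, take $Y_j(k)=k-5/2$. Otherwise take $a_j=1/2$, with increments $-2$ with a small probability $\eta$, and $1$ otherwise.

Under $\pi$, Arm$_1$ has a positive score at the learner's first two turns. At all later ones, Arm$_j$ has had at least three pulls. A trap therefore requires $Y_j(k)\le0$ for some $k\ge3$. This is impossible for the first choice of $Y_j$. For the second, it requires more than $k/3$ negative increments among the first $k$. In both cases we may take
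$$\beta=\sum_{k\ge3}2^k\eta^{\lfloor k/3\rfloor+1}=\frac{56\eta^2}{1-8\eta}.$$

Now consider a policy that does not begin with Arm$_j$. With probability at least $\alpha=\eta/256$, the first eight increments of Arm$_1$ are $-2$ and both $Y_j(1)$ and $Y_j(2)$ are negative. Suppose that on this event the team is not trapped within four rounds.

Each of the learner's four pulls is then of an arm with nonnegative score. So it is a pull of Arm$_1$ after 0 or 1 earlier pulls of that arm, or of Arm$_j$ after 0 or at least 3. The first three possibilities occur at most once each, so the last must occur. The second and third pulls of Arm$_j$ belong to the teacher. There are two possibilities for the first pull of Arm$_j$.

- If the teacher made it, the teacher's three pulls of Arm$_j$ occupy rounds 2–4. The learner then pulled Arm$_1$ in each of rounds 1–3, which is impossible.
- If the learner made it, this happened before round 4, and Arm$_1$ had already been pulled at least twice. At the learner's next turn, Arm$_j$ has had one or two pulls. Both scores are then negative, so the learner pulls Arm$_t$, a contradiction.

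This proves condition 1. Finally, $\alpha>\beta$ for small $\eta$. □

## 7. RELATED WORK

The closest work is that of Stone and Kraus [10], together with its journal treatment [9] and the discounted extension by Barrett and Stone [4]. These results concern a greedy learner. The idea of pulling Arm$_*$ until a competing play can be simulated, and then imitating that play, comes from the proof of [10, Theorem 3.1]. Theorem 3.1 builds on it. The new features are the arbitrary randomized learner, the comparison on every path and at every horizon, and the price per pull. We know of no earlier counterexample to the many-arm statement.

Drawing payoffs in advance is a standard device [8]. Couplings in which two plays cannot exchange order are also familiar. For example, Feng, Parkes and Xu [6] compare pull counts in this way when arms manipulate their own payoffs, and Lamberton, Pagès and Tarrès [7] use a monotone coupling for a particular two-armed learning rule. In our setting, the dominating play must in addition be carried out by a teacher who cannot see the other play.

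Our counterexamples exploit the tendency of a greedy learner to lock on to an inferior arm. Banihashem et al. [2] study this tendency in the absence of a teacher. Other cooperative bandit models give the helping agent different powers. Barrett et al. [3] allow limited communication, while Chan et al. [5] let an assistant intercept the learner's choices.

## 8. DISCUSSION AND CONCLUSION

When the learner has two arms, the teacher can discard the worse one, whatever rule the learner applies to the records. With three or more arms this fails even for the greedy learner, and the rankings exclude only the current leader.

Two limitations suggest further work. First, the policy in Theorem 3.1 uses the learner's rule, so the theorem does not cover a teacher who is unsure which learner it faces. Second, the linear losses in Theorems 4.2 and 5.1 occur in atypical states that depend on the horizon. Proposition 4.3 shows that the worst arm can be needed from an empty start, but we have not determined how large the expected loss from discarding it can be in that case.
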